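\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal penalty thresholds for the biconvex reformulation\\ of the $\ell_2-\ell_0$ constrained problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the biconvex penalty reformulation of nonnegative least squares under a $k$-sparse constraint. Bechensteen, Blanc-F\'eraud and Aubert proved that it is exact when the penalty parameter exceeds $\sigma_1(A)\|d\|$, and work on the trimmed lasso replaces $\sigma_1(A)$ by the largest column norm. We prove global exactness, for every matrix, with a constant $\gamma_k(A)$ determined by the cones spanned by $k+1$ columns. If $A^\top A$ has nonnegative entries and the columns have equal norms, then $\gamma_k(A)\le\sigma_{k+1}(A)$, so the largest singular value can be replaced by the $(k+1)$-th. The constant is optimal for each matrix with $A^\top A\ge0$ that determines nonnegative $(k+1)$-sparse vectors uniquely. Above the threshold, any point can be rounded to a $k$-sparse one without increasing the cost. For Gaussian blur in single-molecule localization microscopy, we determine $\log(1/\gamma_k)$ up to absolute factors. The threshold decays faster than any power of $k$, uniformly in the grid size.
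\end{abstract}

\section{Introduction}

Many imaging problems ask for a small number of nonnegative sources that explain an observation $d\in\R^M$. Given $A\in\R^{M\times N}$ with nonzero columns $a_1,\dots,a_N$ and an integer $1\le k<N$, one solves
\begin{equation}\tag{C}\label{eq:C}
\min_{x\ge0}\ f(x):=\tfrac12\|Ax-d\|^2\quad\text{s.t.}\quad\|x\|_0\le k,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. The constraint can be expressed with an auxiliary variable. Let
\[
\mathcal D=\{(x,u):x\ge0,\ -\one\le u\le\one,\ \|u\|_1\le k\},\qquad
\mathcal S=\{(x,u)\in\mathcal D:\|x\|_1=\ip xu\}.
\]
A vector $x\ge0$ is $k$-sparse exactly when $(x,u)\in\mathcal S$ for some $u$. Thus \eqref{eq:C} amounts to minimizing the function $G$ that equals $f(x)$ on $\mathcal S$ and $+\infty$ elsewhere. Penalizing the equality gives the biconvex function
\begin{equation}\label{eq:Grho}
G_\rho(x,u)=f(x)+\rho\,(\|x\|_1-\ip xu)\ \text{ on }\mathcal D,\qquad G_\rho=+\infty\ \text{ elsewhere}.
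\end{equation}
We ask how large $\rho>0$ must be for the minimizers of $G_\rho$ to be minimizers of $G$. Two lines of work give sufficient conditions.

\medskip\noindent\textbf{Biconvex penalties.}
Yuan and Ghanem \cite{YG} introduced this reformulation and proved exactness for convex Lipschitz data terms. Bechensteen, Blanc-F\'eraud and Aubert \cite[Theorem 1]{BBA} treated \eqref{eq:C}. They showed that if $A$ has full rank and $\rho>\sigma_1(A)\|d\|$, then $G$ and $G_\rho$ have the same global minimizers, and local minimizers of $G_\rho$ are local minimizers of $G$. They also treated the problem with a term $\lambda\|x\|_0$ in place of the constraint. That form leads to the capped-$\ell_1$ penalty, for which a global threshold independent of $d$ is known \cite{SBA}, and we do not consider it here.

\medskip\noindent\textbf{The trimmed lasso.}
Minimizing \eqref{eq:Grho} in $u$ leaves $f$ plus $\rho$ times the sum of the $N-k$ smallest entries of $x$. Gotoh, Takeda and Tono \cite{GTT} proved exactness of this penalty with a threshold involving a bound on the solutions. Let $\alpha=\max_i\|a_i\|$. Without the sign constraint, the threshold $\alpha\|d\|$ was obtained for global minimizers, with an extra $\ell_1$ term, by Bertsimas, Copenhaver and Mazumder \cite{BCM}, and for local minimizers by Amir, Basri and Nadler \cite[Theorem 2.1]{ABN}. Yagishita and Gotoh \cite{YaG} extended the theory to directional stationary points, other losses and additional constraints, including nonnegativity. The value $\alpha\|d\|$ is the best general explicit threshold we know of. It does not decrease with $k$. Moreover, at that value every least squares fit on $k$ columns with $k$ nonzero coefficients is already a local minimizer \cite[Theorem 2.4]{ABN}, so there is good reason to work with a smaller $\rho$.

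\medskip\noindent\textbf{Contribution.}
In Section 2 we define a constant $\gamma_k(A)\le\alpha$ and prove that $\rho>\gamma_k(A)\|d\|$ gives global exactness for every matrix (Theorem \ref{th:main}). Call $A$ \emph{acute} if $A^\top A$ has nonnegative entries. Every nonnegative blur and sampling operator is acute. For an acute matrix with columns of equal norm, we obtain
\[
\gamma_k(A)\le\min\Big\{\frac{\alpha}{\sqrt{k+1}},\ \Big(\sum_{i=1}^{k+1}\sigma_i(A)^{-2}\Big)^{-1/2}\Big\}\le\sigma_{k+1}(A).
\]
Ill-conditioning therefore lowers the threshold. Theorem \ref{th:opt} shows that $\gamma_k(A)$ is the best constant for each individual acute matrix, under a uniqueness condition. We also find, for every matrix, the best constant for local minimizers, which can be much larger. Section 3 turns the proof into a rounding algorithm. Section 4 gives two-sided estimates of $\gamma_k$ for single-molecule localization microscopy (SMLM) and an extension to Poisson data.

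\medskip\noindent\textbf{Notations.}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors or matrices are entrywise.
\item $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values, with $\sigma_i(A)=0$ beyond the rank.
\item $A_T$ is the submatrix with columns indexed by $T$, and $\one_T$ is the indicator vector of $T$. Vectors indexed by $T$ are extended by zero to $\R^N$.
\item $K=\{Ax:x\ge0\}$, and $d_K$ is the projection of $d$ onto this closed convex cone. We have
\begin{equation}\label{eq:proj}
\|d_K\|^2=\|d\|^2-\dist(d,K)^2,\qquad \ip yd\le\|y\|\,\|d_K\|\quad(y\in K).
\end{equation}
\item $\tau=\min\{\|Az\|:z\ge0,\ \|z\|=1\}$. This is an $\ell_2$ version of the self-regularization constant of Slawski and Hein \cite{SH}.
\item $c_{k+1}$ is the $(k+1)$-th largest of the numbers $\ip{a_i}d/\|a_i\|$.
\item $F_\rho(x)=\min_uG_\rho(x,u)$ for $x\ge0$. The minimum is attained at $u=\one_S$ whenever $S$ indexes $k$ largest entries of $x$.
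\item Local minimizers are understood to have finite value.
\end{itemize}

\section{Exact reformulation}

Let $\mathcal T$ be the family of sets $T$ of $k+1$ indices such that $A_T$ has independent columns. For $T\in\mathcal T$ put
\begin{equation}\label{eq:h}
H=(A_T^\top A_T)^{-1},\qquad h_i=\sqrt{H_{ii}}=\frac1{\dist(a_i,\ran A_{T\setminus\{i\}})}\quad(i\in T).
\end{equation}
Note that $|H_{il}|\le h_ih_l$ and $h_i\|a_i\|\ge1$. Define
\[
\delta(T)=\max_{i\in T}\frac1{h_i},\qquad
\mu(T)=\max\Big\{1,\ \min_{z\in\R^N,\ z\ge h}\|Az\|\Big\},
\]
and
\begin{equation}\label{eq:constants}
\gamma_k(A)=\max_{T\in\mathcal T}\frac{\delta(T)}{\mu(T)},\qquad
\delta_k(A)=\max_{|S|=k,\ j\notin S}\dist(a_j,\ran A_S),
\end{equation}
with $\gamma_k(A)=0$ if $\mathcal T$ is empty. Clearly $\gamma_k(A)\le\delta_k(A)\le\alpha\le\sigma_1(A)$.

If $A$ is acute, $\|Az\|$ is nondecreasing in each entry of $z\ge0$, and $\|Ah\|^2\ge\sum_{i\in T}h_i^2\|a_i\|^2$. Hence
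\begin{equation}\label{eq:acute}
\mu(T)=\|Ah\|\ge\sqrt{k+1}.
\end{equation}
By \eqref{eq:h}, the point $Ah$ is at distance $1$ from the span of each facet of the cone generated by $A_T$. So for acute $A$, the ratio $\delta(T)/\mu(T)$ is the largest altitude of this cone times its inradius, the inscribed ball being centered on the unit sphere.

\begin{theorem}[Exactness]\label{th:main}
For every $A$ and $d$ the following hold.
\begin{enumerate}
\item If $\rho>\gamma_k(A)\|d_K\|$, then $G$ and $G_\rho$ have the same global minimizers. Moreover, from any $(x,u)\in\mathcal D$ one can compute, with at most $N-k+1$ convex quadratic programs, a local minimizer $(\hat x,\hat u)$ of $G$ such that
\begin{equation}\label{eq:round}
\supp\hat x\subset\supp x,\qquad G(\hat x,\hat u)\le G_\rho(x,u).
\end{equation}
The inequality is strict if $(x,u)\notin\mathcal S$.
\item If $\rho>\delta_k(A)\|d\|$, then every local minimizer of $G_\rho$ is a local minimizer of $G$.
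\end{enumerate}
\end{theorem}

Since $\|d_K\|\le\|d\|$, this contains \cite[Theorem 1]{BBA}. The proof uses two lemmas. Both concern a vector $x\ge0$ and a set $S\subsetneq\supp x$ with $|S|=k$, such that the residual $r=d-Ax$ satisfies
\begin{equation}\label{eq:kkt}
\ip{a_i}r=0\quad(i\in S),\qquad\ip{a_i}r=\rho\quad(i\in\supp x\setminus S).
\end{equation}
These equations imply
\begin{equation}\label{eq:res}
\ip{Ax}r=\rho\sum_{i\notin S}x_i\ge0,\qquad\text{and so}\qquad\|d\|^2\ge\|Ax\|^2+\|r\|^2.
\end{equation}
Given $S$, we write $\tilde a_l$ for the projection of $a_l$ onto $(\ran A_S)^\perp$.

\begin{lemma}\label{lem:kkt}
Let $(x,u)\notin\mathcal S$ be a local minimizer of $G_\rho$, and let $S$ index $k$ largest entries of $x$. Then $S\subsetneq\supp x$, $G_\rho(x,u)=G_\rho(x,\one_S)$, and \eqref{eq:kkt} holds.
\end{lemma}

\begin{proof}
The function $G_\rho(x,\cdot)$ is affine on a convex set, so $u$ minimizes it, as does $\one_S$. If $x$ were $k$-sparse, the penalty would vanish at $\one_S$ and hence at $u$. Thus $S\subsetneq\supp x$.

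Let $u'=(1-\theta)u+\theta\one_S$. Then $G_\rho(x,u')=G_\rho(x,u)$, so $(x,u')$ is also a local minimizer for small $\theta>0$. Differentiating in $x_i$, for $i\in\supp x$, gives $\ip{a_i}r=\rho(1-u_i)=\rho(1-u_i')$. Therefore $u=\one_S$ on $\supp x$, and \eqref{eq:kkt} follows.
\end{proof}

The second lemma is the main step. It uses three classical moves: Carath\'eodory's reduction, the boundary step of Lawson and Hanson \cite{LH}, and the backward elimination update \cite{Re}. The point is to apply them to a set of $k+1$ columns chosen so that the refitted signal has norm at most $\|d_K\|$.

\begin{lemma}\label{lem:exchange}
Let $\rho>0$ and let $x,S$ satisfy \eqref{eq:kkt}. One can construct $x'\ge0$ with $\supp x'\subsetneq\supp x$ such that
\[
F_\rho(x')<G_\rho(x,\one_S)
\]
if $\rho>\gamma_k(A)\|d_K\|$, and also if $A$ is acute and $\rho>\alpha c_{k+1}$.
\end{lemma}

\begin{proof}
Choose $j\in\supp x\setminus S$ with $\|\tilde a_j\|$ largest, and let $T=S\cup\{j\}$. By \eqref{eq:kkt}, $\ip{\tilde a_j}r=\rho$, so $\tilde a_j\ne0$. We construct $x'\ge0$ that agrees with $x$ outside $T$ and has $x_i'=0$ for some $i\in T$. It then suffices to prove $f(x')\le f(x)$, because this gives
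\[
F_\rho(x')\le G_\rho(x',\one_{T\setminus\{i\}})=f(x')+\rho\sum_{l\notin T}x_l\le G_\rho(x,\one_S)-\rho x_j.
\]

\emph{Case 1: $T\notin\mathcal T$.} As $\tilde a_j\neq0$, the matrix $A_S$ has a nonzero kernel vector, which we may take to have a negative entry. Move from $x$ along this vector until an entry vanishes. The value of $f$ does not change.

In the other cases $T\in\mathcal T$. Set $z=x+\rho He_j$. Since $A_T^\top r=\rho e_j$, we have $A_T^\top(d-Az)=0$. Thus, for every $x'$ that agrees with $x$ outside $T$,
\begin{equation}\label{eq:pyth}
f(x')=f(z)+\tfrac12\|A(x'-z)\|^2,\qquad\text{and in particular}\qquad f(x)=f(z)+\tfrac12\rho^2h_j^2.
\end{equation}

\emph{Case 2: $z_l\le0$ for some $l\in T$.} Let $x'$ be the first point of the segment from $x$ to $z$ at which an entry in $T$ vanishes. Then $f(x')\le f(x)$ by \eqref{eq:pyth}.

\emph{Case 3: $z_l>0$ for all $l\in T$.} Let $R=\min_{l\in T}z_l/h_l$, attained at $i$, and set
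\[
x'=z-\frac R{h_i}He_i.
\]
Then $x_i'=0$, and $x_l'\ge z_l-Rh_l\ge0$ for $l\in T$. By \eqref{eq:pyth}, $f(x')=f(z)+R^2/2$. It remains to show that $R\le\rho h_j$.

Let $p=A(z-x)$. This vector and $\rho\tilde a_j/\|\tilde a_j\|^2$ both lie in $\ran A_T$ and have the same inner products with the columns of $A_T$, so they are equal. Hence $\ip{a_l}p=0$ for $l\in S$. For $l\in\supp x\setminus S$, the choice of $j$ gives
\[
\ip{a_l}p=\rho\,\frac{\ip{\tilde a_l}{\tilde a_j}}{\|\tilde a_j\|^2}\le\rho=\ip{a_l}r.
\]
Therefore $\ip{Ax}{r-p}\ge0$. Also $r-p=d-Az$ is orthogonal to $p$, so
\[
\ip{Az}{d-Az}=\ip{Ax+p}{r-p}\ge0.
\]
Since $Az\in K$, \eqref{eq:proj} yields
\begin{equation}\label{eq:Az}
\|Az\|\le\|d_K\|.
\end{equation}
From \eqref{eq:proj} and \eqref{eq:res} we also get
\begin{equation}\label{eq:p}
\|d_K\|^2\ge\|d\|^2-\|r-p\|^2=\|d\|^2-\|r\|^2+\|p\|^2\ge\|p\|^2=\rho^2h_j^2.
\end{equation}

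Suppose $\rho>\gamma_k(A)\|d_K\|$. Then $\|d_K\|<\rho h_j\mu(T)$. By \eqref{eq:p} this forces $\mu(T)>1$, so $\mu(T)$ equals the minimum in its definition. As $z/R\ge h$, \eqref{eq:Az} gives
\[
R\,\mu(T)\le\|Az\|\le\|d_K\|<\rho h_j\,\mu(T),
\]
as required.

Suppose instead that $A$ is acute and $\rho>\alpha c_{k+1}$. For each of the $k+1$ indices $l\in T$,
\[
\ip{a_l}d=\ip{a_l}{Az}\ge\|a_l\|^2z_l\ge R\|a_l\|^2h_l\ge R\|a_l\|.
\]
Hence $R\le c_{k+1}<\rho/\alpha\le\rho h_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For part 1, let $x\ge0$ have more than $k$ nonzero entries, and let $S$ index $k$ largest ones. Let $\bar x$ minimize $G_\rho(\cdot,\one_S)$ over the nonnegative vectors supported in $\supp x$, taking $\bar x=x$ if $x$ is a minimizer. A minimizer exists because a quadratic function that is bounded below on a polyhedron attains its infimum there \cite{FW}.

If $\supp\bar x\ne\supp x$, then $F_\rho(\bar x)\le G_\rho(\bar x,\one_S)<F_\rho(x)$. Otherwise $\bar x,S$ satisfy \eqref{eq:kkt}, and Lemma \ref{lem:exchange} gives $x'$ with $F_\rho(x')<G_\rho(\bar x,\one_S)\le F_\rho(x)$. In both cases the support shrinks and $F_\rho$ strictly decreases. After at most $N-k$ such steps we reach a $k$-sparse vector, at which $F_\rho=f$.

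Let $\hat x$ minimize $f$ over the nonnegative vectors supported in this last support, and put $\hat u=\one_{\supp\hat x}$. Then $(\hat x,\hat u)\in\mathcal S$ and \eqref{eq:round} holds. The inequality is strict if at least one step was made. If no step was made and $(x,u)\notin\mathcal S$, it is strict because $f(x)<G_\rho(x,u)$.

If $(x'',u'')\in\mathcal S$ is close to $(\hat x,\hat u)$, then $u''_l<1$, and hence $x''_l=0$, for $l\notin\supp\hat x$. So $f(x'')\ge f(\hat x)$, and $(\hat x,\hat u)$ is a local minimizer of $G$.

The function $G$ attains its minimum, since there are finitely many supports. We have shown that $G_\rho>\min G$ outside $\mathcal S$, while $G_\rho=G$ on $\mathcal S$. The global minimizers therefore coincide.

For part 2, suppose that a local minimizer of $G_\rho$ lies outside $\mathcal S$. Lemma \ref{lem:kkt} and \eqref{eq:res} give, for $j\in\supp x\setminus S$,
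\[
\rho=\ip{\tilde a_j}r\le\delta_k(A)\|d\|,
\]
a contradiction. So the point lies in $\mathcal S$. It is a local minimizer of $G$ because $G\ge G_\rho$, with equality on $\mathcal S$.
\end{proof}

The constant $\gamma_k(A)$ is a maximum over many subsets. The next bounds are easy to compute.

\begin{corollary}[Explicit thresholds]\label{cor:explicit}
\leavevmode
\begin{enumerate}
\item If $\sigma_{k+1}(A)=0$, then $\gamma_k(A)=0$. Otherwise, if $\tau>0$,
\[
\gamma_k(A)\le\frac\alpha\tau\Big(\sum_{i=1}^{k+1}\sigma_i(A)^{-2}\Big)^{-1/2}\le\frac\alpha\tau\,\sigma_{k+1}(A).
\]
\item If $A$ is acute, then $\tau=\min_i\|a_i\|$ and $\gamma_k(A)\le\alpha/\sqrt{k+1}$. If in addition its columns have equal norms, part 1 of Theorem \ref{th:main} holds for all $\rho>\sigma_{k+1}(A)\|d\|$.
\item If $A$ is acute, part 1 of Theorem \ref{th:main} also holds for all $\rho>\alpha\max\{c_{k+1},0\}$.
\end{enumerate}
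\end{corollary}

\begin{proof}
If $\sigma_{k+1}(A)=0$, then $\mathcal T$ is empty. For $T\in\mathcal T$ and $z\ge h$ we have $\|Az\|\ge\tau\|h\|=\tau\sqrt{\tr H}$. Hence
\begin{equation}\label{eq:spec}
\frac{\delta(T)}{\mu(T)}\le\frac\alpha\tau\Big(\sum_{i=1}^{k+1}\sigma_i(A_T)^{-2}\Big)^{-1/2}\le\frac\alpha\tau\,\sigma_{k+1}(A_T).
\end{equation}
Part 1 follows from $\sigma_i(A_T)\le\sigma_i(A)$. For acute $A$ and $z\ge0$ we have $\|Az\|^2\ge\sum_iz_i^2\|a_i\|^2$, with equality at coordinate vectors. This gives the value of $\tau$, and \eqref{eq:acute} completes part 2. For part 3, repeat the proof of Theorem \ref{th:main} with the second condition of Lemma \ref{lem:exchange}.
\end{proof}

We now show that the constants of Theorem \ref{th:main} cannot be lowered. The matrix is fixed in advance, and only the data vary.

\begin{theorem}[Optimality]\label{th:opt}
\leavevmode
\begin{enumerate}
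\item Let $A$ be acute with $\gamma_k(A)>0$.
\begin{enumerate}
\item There is $d\in K\setminus\{0\}$ such that, for every $0<\rho<\gamma_k(A)\|d\|$, some $(x,u)\in\mathcal D$ admits no $(\hat x,\hat u)$ satisfying \eqref{eq:round}.
\item Assume that each nonnegative $(k+1)$-sparse vector $x$ is the only nonnegative solution of $Az=Ax$. Then there is $d$ with $d_K\ne0$ such that $\min G_\rho<\min G$ for every $0<\rho<\gamma_k(A)\|d_K\|$.
\end{enumerate}
\item For every $A$ and every $0\le c<\delta_k(A)$, there are $d$ and $\rho>c\|d\|$ such that $G_\rho$ has a local minimizer outside $\mathcal S$.
\end{enumerate}
\end{theorem}

\begin{proof}
1(a). Let $T$ attain $\gamma_k(A)$, let $j\in T$ minimize $h_j$, and take $d=Ah$. By \eqref{eq:acute}, $\gamma_k(A)\|d\|=1/h_j$, so $\theta=\rho h_j$ lies in $(0,1)$. By \eqref{eq:h},
\begin{equation}\label{eq:far}
\|Az-Ah\|\ge1\quad\text{for every $k$-sparse $z$ supported in $T$}.
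\end{equation}
Such vectors have $f(z)\ge1/2$. On the other hand, $x=h-\rho He_j$ satisfies $x\ge(1-\theta)h$ and $x_j=(1-\theta)h_j$. It has support $T$, and
\begin{equation}\label{eq:gap}
G_\rho(x,\one_{T\setminus\{j\}})=\tfrac12\theta^2+\theta(1-\theta)=\tfrac12-\tfrac12(1-\theta)^2<\tfrac12.
\end{equation}

1(b). No nonzero $v\ge0$ supported outside $T$ has $Av\in\ran A_T$. Indeed, if $Av=Av'$ with $v'$ supported in $T$, then $h+\varepsilon(v-v')$ is a second nonnegative solution of $Az=Ah$ for small $\varepsilon>0$. So the convex hull of the projections of the $a_l$, $l\notin T$, onto $(\ran A_T)^\perp$ does not contain $0$. By separation and scaling, there is $w\perp\ran A_T$ with $\ip{a_l}w\le-\alpha$ for all $l\notin T$.

Take $d=Ah+w$. Since $A^\top w\le0$ and $w\perp Ah$, we have $d_K=Ah$. Let $z\ge0$ be $k$-sparse and let $s=\sum_{l\notin T}z_l$. By \eqref{eq:far}, $\|Az-Ah\|\ge1-\alpha s$. Using $t^2/2\ge t-1/2$, we get
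\[
f(z)=\tfrac12\|Az-Ah\|^2-\ip{Az}w+\tfrac12\|w\|^2\ge(\tfrac12-\alpha s)+\alpha s+\tfrac12\|w\|^2.
\]
Thus $\min G\ge(1+\|w\|^2)/2$. The value in \eqref{eq:gap} increases by exactly $\|w\|^2/2$, so it stays below $\min G$.

2. Let $S,j$ attain $\delta=\delta_k(A)$. Fix $\rho>0$ and put
\[
r=\rho\tilde a_j/\delta^2,\qquad x=\varepsilon(2\cdot\one_S+e_j),\qquad d=Ax+r.
\]
Then \eqref{eq:kkt} holds, and $\ip{a_l}r\le\rho$ for all $l$ because $\|\tilde a_l\|\le\delta$. Hence $x$ minimizes the convex function $G_\rho(\cdot,\one_S)$. If $(x',u')\in\mathcal D$ and $x'$ is near $x$, the $k$ largest entries of $x'$ are indexed by $S$, so
\[
G_\rho(x',u')\ge G_\rho(x',\one_S)\ge G_\rho(x,\one_S).
\]
Thus $(x,\one_S)\notin\mathcal S$ is a local minimizer. Finally, $\rho/\|d\|\to\delta$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}
The bound $\gamma_k\le\sigma_{k+1}$ is sharp up to a factor $\sqrt2$. For $k\ge2$, take $k+1$ unit columns, pairwise orthogonal except for two at an angle $\theta<\pi/2$. Then $\sigma_{k+1}=\sqrt2\sin(\theta/2)$ and $\gamma_k=(k-1+\sin^{-2}(\theta/2))^{-1/2}$. The ratio $\gamma_k/\sigma_{k+1}$ tends to $1/\sqrt2$ as $\theta\to0$.
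\end{remark}

The factor $\alpha/\tau$ measures cancellation between columns, and some such factor is needed. With no assumption on $A$, the threshold $\alpha\|d\|$ still improves, but only by a fixed ratio.

\begin{proposition}\label{prop:univ}
For every $A$, the functions $G$ and $G_\rho$ have the same global minimizers if $\rho>\frac4{3\sqrt3}\,\alpha\|d\|$. For each $k\ge2$ this constant is best possible, even among matrices with unit columns and arbitrarily small $\sigma_{k+1}(A)$.
\end{proposition}

\begin{proof}
The function $G_\rho$ attains its minimum, since each $G_\rho(\cdot,\one_S)$ does. It suffices to exclude a global minimizer $(x,u)\notin\mathcal S$. Apply Lemma \ref{lem:kkt}, pick $j\in\supp x\setminus S$, and put $y=Ax$, $a=a_j/\|a_j\|$ and $\eta=\ip ar\ge\rho/\alpha$.

By \eqref{eq:res}, $G_\rho(x,u)=\frac12\|r\|^2+\ip yr=\frac12(\|d\|^2-\|y\|^2)$. Comparing with the best nonnegative multiple of $a$ gives $\ip ad\le\|y\|$. Let $s\in[0,1)$ be the norm of the component of $a$ orthogonal to $r$. Then $\|r\|^2=\eta^2/(1-s^2)$. Since $\ip yr\ge0$, we have $\ip ay\ge-s\|y\|$, and so $\eta=\ip ad-\ip ay\le(1+s)\|y\|$. By \eqref{eq:res},
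\[
\|d\|^2\ge\frac{\eta^2}{(1+s)^2}+\frac{\eta^2}{1-s^2}=\frac{2\eta^2}{(1+s)^2(1-s)}\ge\frac{27}{16}\,\eta^2.
\]
This contradicts the assumption on $\rho$.

For sharpness, work in $\R^2\oplus\R^{k-1}$. In the first summand take $v=(1,0)$, $a_{k+1}=(-1,\sqrt8)/3$ and $d=(1,\sqrt2)$, so that $\frac4{3\sqrt3}\|d\|=\frac43$. In the second, take the unit vertices $w_1,\dots,w_k$ of a regular simplex centered at $0$. Set $a_i=\varepsilon v+\sqrt{1-\varepsilon^2}\,w_i$ for $i\le k$. Then $\sum_{i\le k}a_i=k\varepsilon v$, so $\sigma_{k+1}(A)\le\varepsilon\sqrt k$.

The span of the first $k$ columns is at distance $\sqrt2$ from $d$. Any other $k$ columns remain independent at $\varepsilon=0$, so the distance from $d$ to their span tends to $\dist(d,\R a_{k+1})=\sqrt2$. Hence $\liminf_{\varepsilon\to0}\min G\ge1$. For $\rho<4/3$, take $x_i=1/(k\varepsilon)$ for $i\le k$, $x_{k+1}=4/3-\rho$ and $u=\one_{\{1,\dots,k\}}$. Then $G_\rho(x,u)=1-\frac12(4/3-\rho)^2$, which is less than $\min G$ for small $\varepsilon$.
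\end{proof}

\section{A rounding algorithm}

The method of \cite{BBA,YG} applies proximal alternating minimization \cite{ABRS} to $G_\rho$ and doubles $\rho$ between stages. A stage approaches a critical point, which need not be a minimizer. Part 1 of Theorem \ref{th:main} covers this situation, because it applies to every point of $\mathcal D$. Its proof gives the following procedure, which is defined for every $\rho>0$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Rounding}\\[2pt]
\textbf{Input:} $\rho>0$ and $x\ge0$.\\
\textbf{While} $\|x\|_0>k$:
\begin{enumerate}
\item Let $S$ index $k$ largest entries of $x$.
\item Minimize $G_\rho(\cdot,\one_S)$ over the nonnegative vectors supported in $\supp x$. Call the result $\bar x$, keeping $\bar x=x$ if $x$ is optimal.
\item If $\supp\bar x\ne\supp x$, set $x\leftarrow\bar x$. Otherwise set $x\leftarrow x'$, the vector built from $\bar x,S$ in Lemma \ref{lem:exchange}.
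\end{enumerate}
\textbf{Output:} a nonnegative least squares fit $\hat x$ on $\supp x$, and $\hat u=\one_{\supp\hat x}$.
\end{minipage}}
\end{center}

Step 3 requires only linear algebra on columns in the current support, and the value of $\gamma_k(A)$ is never used. One can therefore round the output $(x,u)$ of each stage and test whether $G(\hat x,\hat u)\le G_\rho(x,u)$. The test succeeds at the latest when $\rho$ first exceeds $\gamma_k(A)\|d_K\|$. From then on $\min G_\rho=\min G$, and so
\[
f(\hat x)-\min G\le G_\rho(x,u)-\min G_\rho.
\]
Any accuracy reached on the biconvex problem thus carries over to \eqref{eq:C}. The procedure does not by itself find a global minimizer.

\section{Application to 2D single-molecule localization microscopy}

In SMLM, each column of $A$ is the image of a molecule placed at one node of a fine grid. The matrix is nonnegative, hence acute. For the value $k=220$ used in the simulations of \cite{BBA}, Corollary \ref{cor:explicit} already divides the threshold $\alpha\|d\|$ by more than $14$. We now find the dependence on $k$ and on the size of the field.

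\subsection{Gaussian point spread function}

Choose the unit of length so that a molecule at $p\in\R^2$ has the image $g_p(\xi)=\sqrt{2/\pi}\,e^{-\|\xi-p\|^2}$. Then $\ip{g_p}{g_{p'}}_{L^2}=e^{-\|p-p'\|^2/2}$. Let $p_1,\dots,p_N$ be the nodes of the grid $\frac\ell m\{-m,\dots,m\}^2$ in the field $[-\ell,\ell]^2$. We first consider an ideal detector, that is, a matrix with $\ip{a_i}{a_l}=\ip{g_{p_i}}{g_{p_l}}_{L^2}$. Its columns are independent, so $\gamma_k(A)$ is the best constant for global exactness in the sense of Theorem \ref{th:opt}, part 1(b). Put
\[
E=\sqrt k\,\log\Big(1+\frac{\sqrt k}{\ell^2}\Big).
\]

\begin{theorem}[Gaussian blur]\label{th:gauss}
For all $\ell>0$, $k\ge1$ and $m\ge k$,
\[
\frac{e^{-72E}}{16(k+1)^3}\le\gamma_k(A)\le\min\Big\{\frac1{\sqrt{k+1}},\ 2e^{-E/800}\Big\},
\qquad\delta_k(A)\ge\sqrt{1-e^{-4\ell^2}}.
\]
In particular, $\log(1/\gamma_k(A))$ lies between two positive absolute multiples of $\log(k+1)+E$.
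\end{theorem}

\begin{proof}
Here $\alpha=\tau=1$. The upper bounds follow from Corollary \ref{cor:explicit}, from \eqref{eq:spec} and from Lemma \ref{lem:upper} in the Appendix.

For the lower bound, take the set $T$ of Lemma \ref{lem:lower} and let $\sigma=\sigma_{k+1}(A_T)$. Every $h_i$ is at most $1/\sigma$. So $\delta(T)\ge\sigma$ and $\mu(T)=\|Ah\|\le(k+1)/\sigma$. Hence $\gamma_k(A)\ge\sigma^2/(k+1)$, which gives the claim.

Finally, let $S$ consist of $k$ nodes on the bottom edge of the field, and let $p_j$ lie on the top edge. The span of the $g_{p_i}$, $i\in S$, lies in the space of functions $\psi(\xi_1)e^{-(\xi_2+\ell)^2}$ with $\psi\in L^2(\R)$. The projection of $g_{p_j}$ onto this space has norm $e^{-2\ell^2}$. This gives the bound on $\delta_k(A)$.
\end{proof}

For $k\le\ell^4$, the exponent $E$ is comparable to the density of molecules $k/\ell^2$. For a fixed field and $k\to\infty$, we get $\gamma_k(A)=\exp(-\Theta(\sqrt k\log k))$. By comparison, $\alpha=1$, and $\sigma_1(A)$ grows without bound as the grid is refined. The bound on $\delta_k(A)$ shows that no such decay is possible if all local minimizers are required to be sparse. This is why the rounding step is needed. We have not optimized the numerical constants in the exponents.

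The upper bound extends to a pixelated detector. Suppose $a_i=\Pi g_{p_i}\ge0$, where $\Pi:L^2(\R^2)\to\R^M$ is linear with norm at most $1$. Applying $\Pi$ does not increase $\sigma_{k+1}(A_T)$, so \eqref{eq:spec} gives
\[
\gamma_k(A)\le2\,\frac{\max_i\|a_i\|}{\min_i\|a_i\|}\,e^{-E/800}.
\]

\subsection{Poisson data}

The extension to other data terms is raised in the conclusion of \cite{BBA}. The constant $\gamma_k(A)$ also controls the likelihood for photon counts with a background $b>0$.

\begin{proposition}
Let $A\ge0$, $d\ge0$ and $d\ne0$. In the definitions of $G$ and $G_\rho$, replace $f(x)$ by $\varphi(Ax)$, where $\varphi(y)=\sum_i\big(y_i-d_i\log(y_i+b)\big)$. Then $G$ and $G_\rho$ have the same global minimizers if
\[
\rho>\gamma_k(A)\Big(\frac{\|d\|_\infty\|d\|_1}{b^2}+\frac{\|d\|}b\Big).
\]
\end{proposition}

\begin{proof}
The function $G_\rho$ is continuous and coercive on $\mathcal D$, so it has global minimizers. Let $(x,u)$ be one, and put $y=Ax$. It suffices to show that $(x,u)\in\mathcal S$. The derivative of $s\mapsto G_\rho(sx,u)$ vanishes at $s=1$, which gives $\|y\|_1\le\sum_id_iy_i/(y_i+b)\le\|d\|_1$.

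On $\R_+^M$, the Hessian of $\varphi$ is bounded by $L=\|d\|_\infty/b^2$. Let $d'=y-\nabla\varphi(y)/L$. For all $y'\ge0$,
\[
\varphi(y')-\varphi(y)\le\tfrac L2\|y'-d'\|^2-\tfrac L2\|y-d'\|^2.
\]
Hence $(x,u)$ is a global minimizer of the least squares function \eqref{eq:Grho} with data $d'$ and parameter $\rho/L$. Since $d'\le y+d/(bL)$ and $d'_K\ge0$, we have $\|d_K'\|^2=\ip{d'_K}{d'}\le\ip{d'_K}{y+d/(bL)}$. So $\|d'_K\|\le\|d\|_1+\|d\|/(bL)$, and Theorem \ref{th:main} gives $(x,u)\in\mathcal S$.
\end{proof}

\section{Conclusion}

Global exactness of the biconvex reformulation is governed by the cones spanned by $k+1$ columns. For acute matrices with columns of equal norm, this allows $\sigma_1(A)$ to be replaced by $\sigma_{k+1}(A)$. For Gaussian blur it gives a threshold that decays faster than any power of $k$. Local minimizers need the constant $\delta_k(A)$, which can be far larger, but above the global threshold every point can be rounded at no cost. The constant $\delta_k(A)$ is optimal for every matrix. We have proved optimality of $\gamma_k(A)$ only for acute matrices, in the sense of Theorem \ref{th:opt}, and the best global constant for an individual non-acute matrix remains open.

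\section*{Appendix}

We prove the two singular value estimates used in Theorem \ref{th:gauss}. Throughout, $A$ is the ideal detector matrix of Section 4.1 and $t=\sqrt k/\ell^2$, so that $E=\sqrt k\log(1+t)\le t\sqrt k$. The first estimate uses a truncated expansion of the Gaussian, as in the fast Gauss transform \cite{GS}.

\begin{lemma}\label{lem:upper}
Every set $T$ of $k+1$ nodes satisfies $\sigma_{k+1}(A_T)\le2e^{-E/800}$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{k+1}(A_T)\le1$. Let $q=\lceil100/t\rceil$ and $n=\lfloor\sqrt k/q\rfloor$. If $t<100$, then $q\le200/t$. If $n=0$, then $q>\sqrt k\ge1$, so $t<100$ and $E\le t\sqrt k<200$, and the claim is trivial. Assume $n\ge1$, so that $n\ge\sqrt k/(2q)$.

Cut the field into $q^2$ equal squares. One of them contains $n^2+1$ nodes of $T$. Inner products are invariant under translation, so we may assume that these nodes satisfy $\|p\|^2\le2\ell^2/q^2$. The sequences
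\[
\Phi(p)=e^{-\|p\|^2/2}\big(p^\beta/\sqrt{\beta!}\,\big)_{\beta\in\mathbb N^2}
\]
satisfy $\ip{\Phi(p)}{\Phi(p')}=e^{-\|p-p'\|^2/2}$. The entries with $|\beta|\ge n$ have total squared norm
\[
e^{-\|p\|^2}\sum_{s\ge n}\frac{\|p\|^{2s}}{s!}\le\frac{\|p\|^{2n}}{n!}.
\]
There are $n(n+1)/2\le n^2$ indices with $|\beta|<n$. Some combination of our $n^2+1$ sequences, with a coefficient vector of norm $1$, therefore vanishes at all these indices. Using $n^2+1\le e^n$ and $n!\ge(n/e)^n$, we obtain
\[
\sigma^2\le(n^2+1)\frac{(2\ell^2/q^2)^n}{n!}\le\Big(\frac{2e^2\ell^2}{q^2n}\Big)^n\le\Big(\frac{30}{qt}\Big)^n.
\]
If $t\ge100$, then $q=1$ and $(t/30)^4\ge1+t$, so $\sigma\le e^{-E/16}$. If $t<100$, then $30/(qt)\le e^{-1}$ and $n\ge t\sqrt k/400\ge E/400$, so $\sigma\le e^{-E/800}$.
\end{proof}

The second estimate uses the factorization behind Szeg\H{o}'s orthogonality relation for the Rogers--Szeg\H{o} polynomials \cite{Sz}.

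\begin{lemma}\label{lem:lower}
If $m\ge k$, some set $T$ of $k+1$ nodes satisfies $\sigma_{k+1}(A_T)^2\ge e^{-72E}/(16k^2)$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\sqrt k\rfloor+1$, so that $k+1\le n^2\le4k$. Let $\Delta=\lceil m/n\rceil\,\ell/m\ge\ell/n$. Since $(n-1)\lceil m/n\rceil\le2m$, the grid contains an $n\times n$ subgrid with spacing $\Delta$. Choose $T$ inside it. The Gram matrix of the subgrid is $B\otimes B$, where $B_{ij}=\omega^{(i-j)^2}$ for $0\le i,j<n$ and $\omega=e^{-\Delta^2/2}$. Hence $\sigma_{k+1}(A_T)\ge\lambda_{\min}(B)$.

Put $Q=\omega^2$ and $\Theta_r=\prod_{l=1}^r(1-Q^l)$. Let $W$ be the lower triangular matrix with entries
\[
W_{rj}=(-\omega)^{r-j}\frac{\Theta_r}{\Theta_j\Theta_{r-j}}\qquad(0\le j\le r<n).
\]
The finite $q$-binomial theorem states that
\[
\sum_{s=0}^r(-y)^sQ^{s(s-1)/2}\frac{\Theta_r}{\Theta_s\Theta_{r-s}}=\prod_{l=0}^{r-1}(1-yQ^l).
\]
With $s=r-j$ and $y=Q^{1-r+i}$, it gives
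\[
(WB)_{ri}=\omega^{(r-i)^2}\prod_{l=1}^r\big(1-Q^{l-r+i}\big).
\]
This vanishes for $i<r$ and equals $\Theta_r$ for $i=r$. So the symmetric matrix $WBW^\top$ is upper triangular, and it equals $\operatorname{diag}(\Theta_0,\dots,\Theta_{n-1})$. Since $|W_{rj}|\le1/\Theta_n$,
\[
\frac1{\lambda_{\min}(B)}\le\tr B^{-1}=\sum_{r,j}\frac{W_{rj}^2}{\Theta_r}\le\frac{n^2}{\Theta_n^3}.
\]

It remains to bound $\Theta_n$. Let $t'=1/(n\Delta^2)\le2t$. Comparison with an integral gives
\[
-\log\Theta_n\le\frac1{\Delta^2}\int_0^\infty-\log(1-e^{-s})\,ds=\frac{\pi^2}6\,nt'.
\]
The inequality $(1-e^{-s})^{-1}\le1+1/s$ gives
\[
-\log\Theta_n\le\sum_{l=1}^n\log\Big(\frac nl(1+t')\Big)\le n+n\log(1+t').
\]
Using the first bound for $t'\le1$ and the second for $t'\ge1$, we get $-\log\Theta_n\le3n\log(1+t')\le12E$. Therefore $\sigma_{k+1}(A_T)^2\ge\Theta_n^6/n^4\ge e^{-72E}/(16k^2)$.
\end{proof}

\end{document}
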